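\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Which $(n-3)$-Bit Quantizer Is Most Informative\\ over a Binary Symmetric Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\parskip 3pt

\begin{abstract}
A uniform binary vector $X^n$ is sent over a binary symmetric channel with crossover probability $\alpha$ and capacity $C$, and $Y^n$ is received. Huleihel and Ordentlich proved that dropping one coordinate maximizes $I(f(X^n);Y^n)$ among $(n-1)$-bit quantizers $f$. We prove that for $r\le3$ every $(n-r)$-bit quantizer satisfies $I(f(X^n);Y^n)\le(n-r)C$, for all $n$ and $\alpha$. The restriction $r\le 3$ is necessary. For fixed $r\ge4$ we determine the maximum up to $O(1/n)$ when $1/4\le\alpha<1/2$. When $r\ge4$, $\alpha\le2^{-7r}$ and $n\ge2^r-1$, we show that either dropping $r$ coordinates or decoding a Hamming code is exactly optimal.
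\end{abstract}

\section{Introduction}

Draw $X^n$ uniformly from $\{0,1\}^n$ and set $Y^n=X^n\oplus Z^n$, where the noise $Z^n$ is independent of $X^n$ and has i.i.d.\ $\mathrm{Bernoulli}(\alpha)$ entries. The cases $\alpha=0$ and $\alpha=1/2$ are trivial, so we assume $0<\alpha<1/2$ throughout. Information is measured in nats, $h$ is the binary entropy function, and
\[
C\triangleq\ln2-h(\alpha),\qquad D\triangleq(1-2\alpha)\ln\frac{1-\alpha}{\alpha}.
\]
The projection of $X^n$ onto $k$ coordinates carries $kC$ nats about $Y^n$. Can another $k$-bit quantizer carry more?

Courtade and Kumar~\cite{ck} conjectured that for $k=1$ the answer is no, and several proofs of this appeared in 2026~\cite{kt,chen,mb,oai,ks}. At the other end of the range, Huleihel and Ordentlich~\cite{ho} showed that the projection is optimal for $k=n-1$. On the other hand, Chandar and Tchamkerten~\cite{ct} found that the decoder of the $[15,11]$ Hamming code can beat the projection, and Mahdavifar and Beirami~\cite[Prop.~12]{mb} gave counterexamples with $k=n-4$ for all $n\ge12$ and $\alpha$ near $1/2$. To our knowledge the cases $k=n-2$ and $k=n-3$ have remained open. The main result of this paper settles both.

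\begin{theorem}\label{thm:main}
Let $r\in\{1,2,3\}$ and $n\ge r$. Every $f:\{0,1\}^n\to\{0,1\}^{n-r}$ satisfies
\begin{equation}\label{eq:proj}
I(f(X^n);Y^n)\le(n-r)\,C .
\end{equation}
Equality holds if and only if every preimage $f^{-1}(j)$ is an $r$-dimensional subcube.
\end{theorem}

For larger $r$ the natural competitor is the \emph{Hamming quantizer} $f_{\rm H}$, defined for $n\ge2^r-1$. It decodes the first $2^r-1$ coordinates to the nearest word of the Hamming code and keeps the other coordinates, so it has $2^{n-r}$ values. Its loss
\[
\Lambda_r\triangleq nC-I(f_{\rm H}(X^n);Y^n)
\]
does not depend on $n$ and is at most $(1-2^{-r})D$; see~\eqref{eq:cells} and~\eqref{eq:ballexact}. Since $D\le4.2\,C$ for $\alpha\ge1/4$, the bound~\eqref{eq:proj} fails in that range for every $r\ge4$. The next two theorems give the bounds that replace it at high and at low noise.

\begin{theorem}\label{thm:high}
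Let $\alpha\ge1/4$ and $n\ge r\ge3$. Every $f:\{0,1\}^n\to\{0,1\}^{n-r}$ satisfies
\[
I(f(X^n);Y^n)\le nC-D+2^{3-r}(D-3C).
\]
For fixed $r$, the best $f$ is within $O(1/n)$ of this bound.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $n\ge r\ge4$ and $\alpha\le2^{-7r}$. Every $f:\{0,1\}^n\to\{0,1\}^{n-r}$ satisfies
\[
I(f(X^n);Y^n)\le nC-\min\{rC,\Lambda_r\}.
\]
Hence, if $n\ge2^r-1$, the projection or the Hamming quantizer is optimal.
\end{theorem}

For $r\ge10$ the point at which the Hamming quantizer takes over lies inside the range of Theorem~\ref{thm:low}, and we obtain a criterion that is valid at every noise level.

\begin{corollary}\label{cor:threshold}
Let $r\ge10$, and put
\[
\kappa_r\triangleq\frac{(2^r-1)(2^r-2)}{(r-2)2^r+2},\qquad \alpha_r\triangleq e\cdot2^{-\kappa_r}.
\]
The bound~\eqref{eq:proj} holds for all $n$ and $f$ if and only if $\Lambda_r\ge rC$. This condition holds when $\alpha\le(1-4^{-r})\alpha_r$ and fails when $\alpha\ge(1+4^{-r})\alpha_r$.
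\end{corollary}

We do not determine the maximal mutual information when $r\ge4$ and $2^{-7r}<\alpha<1/4$.

Like the result of~\cite{ho}, Theorem~\ref{thm:main} carries over to all binary-input memoryless output-symmetric (BMS) channels.

\begin{corollary}
Let $r\in\{1,2,3\}$, and let $Y_W^n$ be the output of a BMS channel $W$ of capacity $C_W$ with input $X^n$. Every $f:\{0,1\}^n\to\{0,1\}^{n-r}$ satisfies $I(f(X^n);Y_W^n)\le(n-r)C_W$.
\end{corollary}

\begin{pf}
The proof of~\cite[Cor.~1]{ho} shows that $I(f(X^n);Y_W^n)\le I(f(X^n);Y^n)$ for every function $f$, when $\alpha$ is chosen so that $C=C_W$. Now apply Theorem~\ref{thm:main}.
\end{pf}

As in~\cite{ho}, we bound the contribution of each preimage separately and use shifting. For $r=1$ it is enough to understand sets of at most four points. For $r=3$, Hamming balls of radius one and of arbitrarily large size are nearly extremal when $\alpha$ is close to $1/2$. The main work is therefore to estimate these balls uniformly in their size and in $\alpha$, and to reduce all other sets to them.

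\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:low}}

\begin{definition}[Cost of a set]
For a nonempty $S\subseteq\{0,1\}^n$, let $U_S$ be uniform on $S$ and independent of $Z^n$. Define
\[
J(S)\triangleq I(U_S;U_S\oplus Z^n)=H(U_S\oplus Z^n)-nh(\alpha),\qquad F(S)\triangleq|S|\,J(S).
\]
\end{definition}

These quantities are unchanged by isometries of the cube and by adding constant coordinates. An $r$-dimensional subcube has $J=rC$. We call $\B_m\triangleq\{0,\mathbf e_1,\dots,\mathbf e_{m-1}\}$, where the $\mathbf e_i$ are unit vectors, the \emph{ball} of size $m$.

Let $A_1,\dots,A_M$ be the nonempty preimages, or \emph{cells}, of $f:\{0,1\}^n\to\{0,1\}^{n-r}$. By the chain rule,
\begin{equation}\label{eq:cells}
I(f(X^n);Y^n)=I(X^n;Y^n)-I(X^n;Y^n|f(X^n))=nC-2^{-n}\sum_{j=1}^MF(A_j).
\end{equation}
The cells of $f_{\rm H}$ are translates of $\B_{2^r}$, so $\Lambda_r=J(\B_{2^r})$. Since $\sum_j|A_j|=2^n$ and $M\le2^{n-r}$, identity~\eqref{eq:cells} gives the following.

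\begin{proposition}\label{prop:line}
If $s\ge0$ and $F(S)\ge t|S|-s$ for every nonempty $S$, then $I(f(X^n);Y^n)\le nC-t+2^{-r}s$. Equality requires $F(A_j)=t|A_j|-s$ for all $j$.
\end{proposition}

Each theorem thus needs one affine lower bound on $F$. We state the three bounds here and prove them in Section~\ref{sec:F}. Write
\[
\rho\triangleq1-2\alpha,\qquad\sigma\triangleq\rho^2,\qquad\Delta\triangleq C-\sigma/2>0,\qquad t_0\triangleq2\sigma+5.5\Delta .
\]

\begin{lemma}\label{lem:main}
Every nonempty $S$ satisfies $F(S)\ge24C+t_0(|S|-8)$, with equality if and only if $S$ is a $3$-dimensional subcube.
\end{lemma}

\begin{lemma}\label{lem:high}
If $\alpha\ge1/4$, every nonempty $S$ satisfies $F(S)\ge24C+D(|S|-8)$.
\end{lemma}

\begin{lemma}\label{lem:low}
If $r\ge4$, $N=2^r$ and $\alpha\le N^{-7}$, every nonempty $S$ satisfies
\[
F(S)\ge N\min\{rC,\Lambda_r\}+(1+\ln N)(|S|-N).
\]
\end{lemma}

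\begin{pf}[Proof of Theorem~\ref{thm:main}]
For $r=3$, use Lemma~\ref{lem:main} and Proposition~\ref{prop:line} with $t=t_0\ge4C$ and $s=8t_0-24C$. This gives~\eqref{eq:proj}, and equality forces all cells to be $3$-dimensional subcubes. The converse follows from~\eqref{eq:cells}. For $r<3$, append $3-r$ input coordinates that $f$ ignores. The mutual information does not change, each cell $A_j$ becomes $A_j\times\{0,1\}^{3-r}$, and the case $r=3$ applies.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:high}]
The upper bound follows from Lemma~\ref{lem:high} and Proposition~\ref{prop:line} with $t=D$ and $s=8D-24C$, which is positive by~\eqref{eq:D} below.

For the construction, let $j$ be the largest integer with $2^j+j\le n$, and take $n$ large enough that $j>r$. Divide the cube into $2^{j-3}$ blocks according to the first $j-3$ coordinates. Partition $2^{j-r}-1$ of the blocks into $3$-dimensional subcubes. These cover a fraction $p=2^{3-r}-2^{3-j}$ of the cube. Partition the other blocks into balls of size $2^j$, using the Hamming code of length $2^j-1$. There are at most $2^n(p/8+2^{-j})=2^{n-r}$ cells. Balls have $J\le D$ by~\eqref{eq:ballexact}, so the mutual information is at least $nC-D+p(D-3C)$. This is within $2^{3-j}D=O(1/n)$ of the upper bound.
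\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:low}]
Use Lemma~\ref{lem:low} and Proposition~\ref{prop:line} with $t=1+\ln N$ and $s=N(t-\min\{rC,\Lambda_r\})>0$.
\end{pf}

\section{Properties of $F(S)$}\label{sec:F}

We will use the series
\[
\psi(x)\triangleq\ln2-h\Big(\frac{1-x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad C=\psi(\rho),\qquad D=\sum_{j\ge1}\frac{4j\,\sigma^j}{2j(2j-1)}.
\]
Put $\delta\triangleq\ln2-\frac12=0.193147\ldots$. Comparing coefficients shows that $\sigma^2/12\le\Delta<\delta\sigma$, that $C/\sigma$, $\Delta/\sigma^2$ and $D/C$ increase with $\rho$, and that for $0\le u\le1$,
\begin{equation}\label{eq:psi}
\psi(\rho u)\le\sigma\psi(u),\qquad\psi(\rho u)\le u^2\sigma/2+u^4\Delta\le u^2C.
\end{equation}
At $\alpha=1/4$ we have $C=0.13081\ldots$ and $D=0.54930\ldots$. Hence
\begin{equation}\label{eq:D}
D\ge2\sigma+8\Delta\ge t_0\ge4C\ \text{ for all }\alpha,\qquad D\le4.2\,C\ \text{ and }\ C\le0.524\,\sigma\ \text{ for }\alpha\ge\tfrac14 .
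\end{equation}

\subsection{Monotonicity, shifting and splitting}

\begin{proposition}[Monotonicity, cf.~{\cite[Prop.~2]{ho}}]\label{prop:mono}
If $1\le k\le|S|$, then some $k$-element subset $T\subseteq S$ has $J(T)\le J(S)$.
\end{proposition}

\begin{pf}
The law of $U_S$ is the average of the laws of $U_T$ over these subsets, and mutual information is concave in the input law.
\end{pf}

\begin{definition}[Shifted sets]
A set is \emph{shifted} if it is closed under changing a $1$ to a $0$, and under moving a $1$ to an earlier coordinate that holds a $0$.
\end{definition}

Shifting for the first operation is treated in~\cite[Lemma~2]{ho}, and both operations are used for Boolean functions in~\cite{ck}. We include the standard reflection argument because we need the equality case.

\begin{proposition}[Shifting]\label{prop:shift}
For every $S$ there is a shifted $S'$ with $|S'|=|S|$ and $F(S')\le F(S)$, where equality implies that $S$ is the image of $S'$ under an isometry of the cube.
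\end{proposition}

\begin{pf}
Let $\tau$ flip coordinate $i$, with $\mathcal H=\{x_i=0\}$, or swap coordinates $i<j$, with $\mathcal H=\{x_i=1,x_j=0\}$. Whenever $x\in\mathcal H\setminus S$ and $\tau x\in S$, replace $\tau x$ by $x$. Let $W(y|x)$ be the channel law and $q(y)=\sum_{x\in S}W(y|x)$. The replacement preserves $q(y)+q(\tau y)$ for all $y$. For $y\in\mathcal H$,
\[
q(y)-q(\tau y)=\sum_{x\in\mathcal H}\big(1_S(x)-1_S(\tau x)\big)\big(W(y|x)-W(y|\tau x)\big).
\]
The second factor is positive, and the replacement turns the first factor into its absolute value. If the nonzero first factors all have one sign, the new set is $S$ or $\tau S$. Otherwise $|q(y)-q(\tau y)|$ strictly increases for every $y\in\mathcal H$, and the output entropy strictly decreases. Each step that changes $S$ lowers $\sum_{x\in S}\sum_iix_i$, so repeating these steps ends at a shifted set.
\end{pf}

For a shifted set $S$ of size $m\ge2$, let $S_0$ and $S_1$ be its sections $S_b=\{x:(b,x)\in S\}$. Put $a=|S_0|$ and $k=|S_1|$, and call $(a,k)$ the \emph{type} of $S$. Both sections are shifted, and $S_1\subseteq S_0$, so $a\ge k\ge1$. Two cases are special.
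\begin{itemize}
\item If $k=1$, then $\mathbf e_1+\mathbf e_2\notin S$, so $S=\B_m$. In particular, shifted sets of size at most $3$ are balls.
\item If $k=2$, then $\mathbf e_1+\mathbf e_3\notin S$, hence $\mathbf e_2+\mathbf e_3\notin S$, so $S_0$ is a ball.
\end{itemize}

\begin{proposition}[Splitting]\label{prop:split}
A shifted set of type $(a,k)$ and size $m=a+k$ satisfies
\[
F(S)\ge F(S_0)+F(S_1)+g(a,k),\qquad g(a,k)\triangleq mC-m\,\psi\Big(\rho\,\frac{a-k}m\Big).
\]
Moreover, $g(a,k)$ is nondecreasing in $a$, and $g(a,k)\ge4akC/m\ge2kC$.
\end{proposition}

\begin{pf}
Let $U=U_S$ and $Y=U\oplus Z^n$. Then $I(U;Y)\ge I(U_1;Y_1)+I(U;Y|U_1)$, and multiplying by $m$ gives the first claim. The mutual information $c(p)$ of a single $\mathrm{Bernoulli}(p)$ input is concave with $c(0)=0$. Thus $g(a,k)=k\,c(p)/p$, with $p=k/m$, is nondecreasing in $a$. The last claim follows from~\eqref{eq:psi}.
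\end{pf}

\subsection{Balls}

Define $R_m\triangleq F(\B_m)-2(m-1)C$, viewed as a function of $\rho$ or of $\sigma$. Let $\beta=\alpha/(1-\alpha)$, and let $L_1,L_2,\dots$ be i.i.d., equal to $1/\beta$ with probability $\alpha$ and to $\beta$ otherwise. These are the likelihood ratios of input $1$ to input $0$ when $0$ is sent. They have mean $1$ and variance
\[
v\triangleq\beta+1/\beta-2=4\sigma/(1-\sigma).
\]
We derive two kinds of lower bounds on $R_m$. The first is accurate at high noise. It comes from differentiating one coordinate at a time, as in the generalized area theorem~\cite{mmru}.

\begin{proposition}\label{prop:deriv}
Let $m\ge3$ and $V=L_1+\dots+L_{m-2}$. Then
\begin{equation}\label{eq:deriv}
\frac{dR_m}{d\sigma}\ge(m-1)\,\E\frac V{2+(1-\sigma)V}.
\end{equation}
Consequently,
\begin{equation}\label{eq:highball}
R_m\ge\frac{(m-1)(m-2)\,\sigma}{m-(m-6)\sigma/2},\qquad R_3\ge\frac23\sigma-\frac5{27}\sigma^2 .
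\end{equation}
\end{proposition}

\begin{pf}
Let $U$ be uniform on $\B_m\subseteq\{0,1\}^{m-1}$, let $Y$ be the output, and give coordinate $i$ its own parameter $\rho_i$. Denote the other outputs by $Y_{\sim i}$. Their law has density $(V+2)/m$ with respect to pure noise, where $V$ is the sum of their likelihood ratios, and $\E[(-1)^{U_i}|Y_{\sim i}]=V/(V+2)$. Therefore
\[
I(U;Y)=I(U;Y_{\sim i})+\psi(\rho_i)-\E\Big[\frac{V+2}m\,\psi\Big(\frac{\rho_iV}{V+2}\Big)\Big],
\]
and the first term does not depend on $\rho_i$. Differentiate in $\rho_i$, sum over $i$, and use $\psi'=\artanh$ and $\E V=m-2$. This gives
\[
\frac{dR_m}{d\rho}=(m-1)\,\E\Big[V\Big(\artanh\rho-\artanh\frac{\rho V}{V+2}\Big)\Big]=(m-1)\,\E\Big[V\artanh\frac{2\rho}{2+(1-\sigma)V}\Big].
\]
Now~\eqref{eq:deriv} follows from $\artanh x\ge x$. By Cauchy--Schwarz, the right side of~\eqref{eq:deriv} is at least
\[
\frac{(m-1)(\E V)^2}{2\,\E V+(1-\sigma)\E V^2}=\frac{(m-1)(m-2)}{m-(m-6)\sigma}.
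\]
This expression is convex in $\sigma$, and $R_m=0$ at $\sigma=0$. Integrating and applying Jensen's inequality gives the first bound in~\eqref{eq:highball}. For $m=3$ the right side of~\eqref{eq:deriv} equals $(6-2\sigma)/(9+2\sigma+\sigma^2)\ge\frac23-\frac{10}{27}\sigma$, which integrates to the second bound.
\end{pf}

The second bound is exact for the noiseless channel. It uses the classical method of polynomial majorants~\cite{karlin}.

\begin{proposition}\label{prop:G}
For $m\ge2$,
\[
R_m\ge G_m(\rho)\triangleq-m\ln\Big(1-\frac{m-2}m\rho\Big)-(m-2)\ln(1+\rho).
\]
\end{proposition}

\begin{pf}
Let $d=m-1$ and $T=1+L_1+\dots+L_d$. The output law has density $T/m$ with respect to pure noise, and the output law for input $\mathbf e_i$ has divergence $D$ from pure noise. Hence
\begin{equation}\label{eq:ballexact}
J(\B_m)=\frac dmD-\E\Big[\frac Tm\ln\frac Tm\Big]\le\frac dmD.
\end{equation}
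We have $T\ge b\triangleq1+d\beta$. Let $P$ be the quadratic that agrees with $x\ln x$ at $b$ and is tangent to it at $b/\beta$. The third derivative of $x\ln x$ is negative, so $x\ln x\le P(x)$ for $x\ge b$. The law with mass $1/b$ at $b$ and mass $d\beta/b$ at $b/\beta$ has the same mean $m$ and variance $dv$ as $T$. Thus
\[
\E[T\ln T]\le\E P(T)=\ln b+d\ln(b/\beta),
\]
and so $F(\B_m)\ge m\ln(m/b)+2d\alpha\ln\beta$. To finish, substitute $C=\ln(1+\rho)+\alpha\ln\beta$ and $b/m=(1-\frac{m-2}m\rho)/(1+\rho)$.
\end{pf}

Note that $G_m(1)=m\ln m-2(m-1)\ln2$. We now combine the two bounds.

\begin{proposition}[Small balls]\label{prop:small}
We have
\[
R_3\ge G_3(1)\sigma,\qquad R_3+3.5\Delta\ge\tfrac23\sigma,\qquad R_3+\tfrac12\Delta\ge0.572\,\sigma,\qquad R_4\ge\tfrac43\sigma,\qquad R_4>2C.
\]
\end{proposition}

\begin{pf}
The derivative $dG_3/d\sigma=2/((3-\rho)(1+\rho))$ decreases to $1/2$. So $G_3$ is concave in $\sigma$, which gives the first claim. The second follows from~\eqref{eq:highball} and $\Delta\ge\sigma^2/12$.

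The same two inequalities give the third claim for $\rho\le0.8$, because $\frac23-0.64(\frac5{27}-\frac1{24})>0.574$. At $\rho=0.8$ we have $G_3+\Delta/2=0.3667\ldots>0.572\cdot0.64$. For $\rho\ge0.8$ the $\sigma$-derivative of $G_3+\Delta/2$ is at least $\frac12+\frac\sigma{12}+\frac{\sigma^2}{20}>0.573$. This proves the third claim for all $\rho$.

Next, $dG_4/d\sigma=3/((2-\rho)(1+\rho))\in[\frac43,\frac32]$, which gives the fourth claim. For $\rho\le0.9$ we have $2C\le1.23\,\sigma<G_4$. For $\rho\ge0.9$ we have $d(2C)/d\sigma=(\artanh\rho)/\rho>1.6$, so $G_4-2C$ strictly decreases to its value $0$ at $\rho=1$. This proves the last claim.
\end{pf}

\begin{proposition}[Larger balls]\label{prop:large}
For $m\ge7$ let $p_m=m-3$ and $q_m=3.5m-18$. Let $q_5=1.5$ and $q_6=4$, and for $m=5,6$ let $p_m=G_m(1)-q_m\delta$, so that $p_5=2.21229\ldots$ and $p_6=3.04649\ldots$. Then
\[
R_m>p_m\sigma+q_m\Delta\qquad\text{for all }m\ge5.
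\]
\end{proposition}

\begin{pf}
\emph{The range $\rho\le2/3$.} At $\rho=2/3$ we have $\Delta=0.020363\ldots$, so in this range $\Delta\le0.104\,\sigma^2\le0.0463\,\sigma$. By~\eqref{eq:highball}, $R_5\ge2.29\,\sigma$ and $R_6\ge\frac{10}3\sigma$, which settles $m=5,6$. For $m\ge7$, the same bound and $\sigma\le4/9$ give
\[
\frac{R_m}\sigma-(m-3)\ge\frac{2+(m-3)(m-6)\sigma/2}m\ge\frac{m^2-9m+27}{2m}\,\sigma>0.104\,q_m\sigma .
\]
The last step is the inequality $0.272m^2-5.256m+27>0$, which holds because the discriminant is negative.

\emph{The range $2/3\le\rho<1$.} It suffices to show that $\Psi_m(\rho)\triangleq G_m-p_m\rho^2-q_m\Delta$ is positive. Primes denote derivatives in $\rho$. At $\rho=2/3$, with $w=3(m-2)/(m+4)$,
\begin{gather*}
G_m=m\ln\tfrac{3m}{m+4}-(m-2)\ln\tfrac53,\qquad G_m'=mw-0.6(m-2),\\
G_m''=mw^2+0.36(m-2),\qquad G_m'''=2mw^3-0.432(m-2),
\end{gather*}
and $\Delta'=\frac12\ln5-\frac23$, $\Delta''=0.8$, $\Delta'''=4.32$. These give the following table, in which decimals are truncated and the zeros are exact.
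\[
\begin{array}{c|ccccc}
m&\Psi_m(2/3)&\Psi_m'(2/3)&\Psi_m''(2/3)&\Psi_m'''(2/3)&\Psi_m(1)\\\hline
5&0.007&0.04&0.45&2.2&0\\
6&0.047&0.18&0.78&1.7&0\\
7&0.062&0.31&1.61&5.2&0.048\\
8&0.054&0.35&2.16&8.2&0\\
9&0.060&0.47&3.20&14.5&0.077
\end{array}
\]
For $m\ge7$, each column is a convex function of $m$. Indeed, the first term of $G_m$ is $\sum_{j\ge1}m(1-2/m)^j\rho^j/j$, whose coefficients are convex in $m$, and the other terms of $\Psi_m$ are affine in $m$. Every column increases from $m=8$ to $m=9$. So for all $m\ge5$ the first four quantities are positive and the fifth is nonnegative.

Put $d=m-1$ and $z=(1+\rho)/(1-\rho)\ge5$. Differentiation gives
\[
\tfrac12(1+\rho)^3\Psi_m'''=\frac{m(m-2)^3}{(1+d/z)^3}-(m-2)-\frac{q_m}2z(z-1).
\]
Hence $\Psi_m'''$ has the sign of
\begin{equation}\label{eq:sign}
m(m-2)^3-(m-2)\Big(1+\frac dz\Big)^3-\frac{q_m}2\cdot\frac{(z+d)^3(z-1)}{z^2}.
\end{equation}
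The function $(1+d/z)^3$ is convex in $z$. So is the last fraction in~\eqref{eq:sign}, since its second derivative is
\[
2+z^{-3}\big((2-6/z)d^3-6d^2\big)\ge2+z^{-3}(0.8d^3-6d^2)\ge2-50/125>0 .
\]
Thus~\eqref{eq:sign} is concave for $z\ge5$, and it is positive at $z=5$. It follows that $\Psi_m'''$ is first positive and then, possibly, negative. This sign pattern passes from a derivative to the function itself whenever the function is positive at $\rho=2/3$. It therefore passes to $\Psi_m''$ and then to $\Psi_m'$. Consequently $\Psi_m(\rho)>\min\{\Psi_m(2/3),\Psi_m(1)\}\ge0$ for $2/3<\rho<1$.
\end{pf}

\subsection{General sets}

\begin{pf}[Proof of Lemma~\ref{lem:main}]
By Proposition~\ref{prop:shift} we may assume that $S$ is shifted. With $m=|S|$, the claim is
\[
F(S)\ge\ell(m)\triangleq(2m-4)\sigma+(5.5m-20)\Delta .
\]

We first set up some bookkeeping. Let $\eps=\delta-\Delta/\sigma\in(0,\delta)$, so that $C=\sigma(\ln2-\eps)$. The ratio $t_0/\sigma$ is affine in $\eps$, with value $t_1\triangleq2+5.5\delta=3.0623\ldots$ at $\eps=0$ and value $2$ at $\eps=\delta$. Define $\gamma(S)$ by
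\[
F(S)=\sigma\big(m\ln m-\gamma(S)\eps\big).
\]
The first inequality in~\eqref{eq:psi} and Proposition~\ref{prop:split} give
\begin{equation}\label{eq:gamma}
g(a,k)\ge\sigma(m\ln m-a\ln a-k\ln k-m\eps),\qquad\gamma(S)\le\gamma(S_0)+\gamma(S_1)+m .
\end{equation}
We have $\gamma(\B_2)=2$, and the $2$-dimensional subcube has $\gamma=8$. Propositions~\ref{prop:small} and~\ref{prop:large} give
\[
\gamma(\B_3)\le4,\qquad\gamma(\B_4)<8,\qquad\gamma(\B_5)<9.5,\qquad\gamma(\B_6)<14.
\]
By~\eqref{eq:gamma} and Proposition~\ref{prop:shift}, it follows that
\begin{equation}\label{eq:gammasmall}
\text{all sets of size }2,3,4,5,6\text{ have }\gamma\le2,4,8,11,16,\text{ respectively.}
\end{equation}

Let $\gamma_m^*=(m\ln m-2m+4)/\delta$. The expression $m\ln m-\gamma_m^*\eps-\ell(m)/\sigma$ is affine in $\eps$ and vanishes at $\eps=\delta$. At $\eps=0$ it equals $m\ln m-8\ln8-t_1(m-8)$. This is zero for $m=8$, and by convexity it is positive for all other positive integers, since $8\ln8-7\ln7<t_1<9\ln9-8\ln8$. Therefore
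\begin{equation}\label{eq:crit}
\gamma(S)<\gamma_m^*\quad\Longrightarrow\quad F(S)>\ell(m).
\end{equation}
We will need $\gamma_5^*>10.5$, $\gamma_6^*>14.2$, $\gamma_7^*>18.7$, $\gamma_8^*=24$, $\gamma_9^*>29.8$ and $\gamma_{10}^*>36.3$.

We now use induction on $m$. For $m\le4$ the claim holds strictly, because $\ell(1),\ell(2)<0$, $\ell(3)<4C\le F(\B_3)$, and $\ell(4)<8C$, while sets of size $4$ have $F\ge8C$. For balls it holds strictly by~\eqref{eq:crit} if $m=5,6$, and by Proposition~\ref{prop:large} if $m\ge7$. So let $S$ have type $(a,k)$ with $k\ge2$ and $m\ge5$. There are three cases.

\emph{Case 1: types $(3,2)$, $(4,2)$ and $(4,3)$.} Recall that $S_0$ is a ball when $k=2$. Proposition~\ref{prop:split} bounds $F(S)-\ell(m)$ from below by, respectively,
\[
R_3+3.5\Delta-\tfrac\sigma2-5\psi(\tfrac\rho5),\qquad R_4+\Delta-\sigma-6\psi(\tfrac\rho3),\qquad R_3+\tfrac12\Delta-\tfrac\sigma2-7\psi(\tfrac\rho7).
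\]
By~\eqref{eq:psi}, $5\psi(\rho/5)<0.101\sigma$, $6\psi(\rho/3)\le\sigma/3+2\Delta/27$ and $7\psi(\rho/7)<0.0717\sigma$. All three expressions are therefore positive by Proposition~\ref{prop:small}.

\emph{Case 2: the types in the following table.} The bounds come from~\eqref{eq:gamma}, again using that $S_0$ is a ball when $k=2$.
\[
\begin{array}{c|cccccccc}
(a,k)&(3,3)&(5,2)&(6,2)&(5,3)&(4,4)&(6,3)&(5,4)&(5,5)\\\hline
\gamma(S)&\le14&<18.5&<24&\le23&\le24&\le29&\le28&\le32
\end{array}
\]
A set of type $(4,4)$ is either $\{0,1\}\times\B_4$, which has $\gamma<24$, or the $3$-dimensional subcube, which has $F=\ell(8)$. For every set in the table other than this subcube, \eqref{eq:crit} applies.

\emph{Case 3: all other types.} Here either $k\in\{2,3\}$ and $a\ge7$, or $k\in\{4,5\}$ and $a\ge6$, or $k\ge6$. It suffices to prove
\begin{equation}\label{eq:incr}
F(S_1)+g(a,k)>kt_0,
\end{equation}
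since then $F(S)>\ell(a)+kt_0=\ell(m)$ by Proposition~\ref{prop:split} and induction. For $k\le5$, monotonicity of $g$ lets us replace $a$ by its smallest allowed value. By~\eqref{eq:gamma}, the left side of~\eqref{eq:incr} divided by $k\sigma$ is at least
\[
\big((a+k)\ln(a+k)-a\ln a-(\gamma(S_1)+a+k)\eps\big)/k,
\]
where $\gamma(S_1)$ is bounded by~\eqref{eq:gammasmall}. For $k\ge6$, Proposition~\ref{prop:mono} and~\eqref{eq:gammasmall} give $J(S_1)\ge\sigma(\ln6-\frac83\eps)$. Together with $g\ge2kC$, this yields the lower bound $\ln24-\frac{14}3\eps$ for the same quantity. These five bounds are affine in $\eps$, and their truncated endpoint values are
\[
\begin{array}{c|ccccc}
(a,k)&(7,2)&(7,3)&(6,4)&(6,5)&k\ge6\\\hline
\eps=0&3.076&3.134&3.068&3.125&3.178\\
\eps=\delta&2.014&2.233&2.199&2.275&2.276
\end{array}
\]
The first row exceeds $t_1$ and the second exceeds $2$. This proves~\eqref{eq:incr}.
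\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:high}]
We again assume that $S$ is shifted and use induction on $m=|S|$. For $m\le8$ the claim follows from Lemma~\ref{lem:main}, because $D\ge t_0$. Let $m\ge9$, and note that $\sigma\le1/4$ and $v\le4/3$.

Suppose first that $S=\B_m$. Since $D-2C=-\ln(1-\sigma)$, we need
\begin{equation}\label{eq:need}
R_m\ge10C-(m-8)\ln(1-\sigma).
\end{equation}
For every $y>0$, direct computation gives
\[
\Big(\E\frac{L_1}{L_1+y}\Big)^{-1}=y+1+v-\frac v{y+1}\le y+1+v-\frac v{y+1+2v}=\Big(\E\frac1{L_1+y+v}\Big)^{-1}.
\]
Let $V$ be as in Proposition~\ref{prop:deriv}, and put $c=2/(1-\sigma)=2+v/2$ and $c'=c-v>0$. Applying the last display conditionally, with $y=V-L_1+c'$, we get
\[
1=c'\,\E\frac1{V+c'}+(m-2)\,\E\frac{L_1}{V+c'}\ge(c'+m-2)\,\E\frac1{V+c}\ge(m-1)\,\E\frac1{V+c}.
\]
Now~\eqref{eq:deriv} yields
\[
(1-\sigma)\frac{dR_m}{d\sigma}\ge(m-1)\Big(1-c\,\E\frac1{V+c}\Big)\ge m-1-c\ge m-3-\tfrac83\sigma .
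\]
On the other hand, $(\artanh\rho)/\rho\le1+\sigma/(3(1-\sigma))$. So $1-\sigma$ times the $\sigma$-derivative of the right side of~\eqref{eq:need} is at most $m-3-\frac{10}3\sigma$. Both sides of~\eqref{eq:need} vanish at $\sigma=0$, so~\eqref{eq:need} follows.

Now let $S$ have type $(a,k)$ with $k\ge2$. For $k=2$, $k=3$, $k=4$ and $k\ge5$, the ratio $J(S_1)/C$ is at least $1$, $\frac53$, $2$ and $\frac{11}5$, respectively. For $k=3$ this uses $R_3\ge0.62\,\sigma>C$, from~\eqref{eq:highball} and~\eqref{eq:D}. The other values follow from~\eqref{eq:gammasmall}, Proposition~\ref{prop:mono} and $5\ln5>11\ln2$. Unless $(a,k)=(7,2)$, the ratio $4a/m$ is at least $\frac{16}5$, $\frac83$, $\frac{20}9$ and $2$, respectively. Hence $F(S_1)+g(a,k)\ge4.2\,kC\ge kD$, and Proposition~\ref{prop:split} completes the induction step.

For type $(7,2)$ we have $S_0=\B_7$, and $R_7\ge\frac{30}7\sigma\ge8C$ by~\eqref{eq:highball} and~\eqref{eq:D}. Thus $F(S)\ge(20+2+\frac{56}9)C>28.2\,C\ge24C+D$.
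\end{pf}

\subsection{Low noise}

In this subsection $r\ge4$, $N=2^r$, $\lambda=\ln(e/\alpha)$ and $\mu=\lambda/\ln2$. Recall that $h(\alpha)\le\alpha\lambda$. If $\alpha\le N^{-7}$, then $\alpha\lambda\le5.2\,rN^{-7}$, and since $N^3>76r^2$,
\begin{equation}\label{eq:small}
5N^3\alpha\lambda<\frac{\ln2}{2rN}.
\end{equation}
For a set $S$ of size $m$, let
\[
Q(S)\triangleq m\ln m-F(S)=m\,H(U_S|U_S\oplus Z^n).
\]
Let $\mathsf e(S)$ be the number of cube edges inside $S$, and put $\phi(S)=m\log_2m-2\mathsf e(S)$. Let $\mathsf c(S)$ be the number of $2$-dimensional faces that have exactly three vertices in $S$. Subcubes have $\phi=\mathsf c=0$, whereas
\[
\phi_*\triangleq\phi(\B_N)=(r-2)N+2,\qquad2\mathsf c(\B_N)=(N-1)(N-2)=\kappa_r\phi_* .
\]

\begin{proposition}[First-order expansion]\label{prop:expand}
If $\alpha\le N^{-7}$ and $S$ is a shifted set of size $N$, then
\[
\frac{Q(S)}{\alpha\ln2}-\big(\mu rN+2\mathsf c(S)-\mu\phi(S)\big)<\frac1{2rN}.
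\]
For the subcube and for $\B_N$, the same bound holds for the absolute value of the left side.
\end{proposition}

\begin{pf}
A shifted set of size $N$ uses fewer than $N$ coordinates, so we may take $n=N$. Let $|\cdot|$ denote Hamming weight, let $\nu(y)$ be the number of neighbors of $y$ in $S$, and put $\eta=N\alpha$. By Bayes' rule,
\[
Q(S)=\sum_{x\in S}\E\,\Theta(x,Z^n),\qquad\Theta(x,z)\triangleq\ln\sum_{x'\in S}\beta^{|x'\oplus x\oplus z|-|z|}\in\big[0,\ \ln N+|z|\lambda\big].
\]
Fix $x$ and split the expectation according to $|z|$.
\begin{itemize}
\item The vector $z=0$ has probability at least $1-\eta$, and $|\Theta(x,0)-\alpha\nu(x)|\le\eta^2$. It contributes $\alpha\nu(x)$, with error at most $2\eta^2$.
\item Each of the $N$ vectors of weight one has probability in $[\alpha(1-\eta),\alpha]$. Put $y=x\oplus z$. Then $\Theta(x,z)$ is within $2\eta$ of $\lambda-1$ if $y\in S$, and within $2\eta$ of $\ln\nu(y)$ otherwise. Using these values with weight $\alpha$ causes a total error of at most $(2+\lambda)\eta^2$.
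\item If $|z|\ge2$, then $\Theta\le2\lambda|z|(|z|-1)$. These vectors contribute at most $2\lambda\eta^2$.
\end{itemize}
Summing over $x$ gives
\[
\Big|Q(S)-\alpha\Big(2\lambda\,\mathsf e(S)+\sum_{y\notin S}\nu(y)\ln\nu(y)\Big)\Big|\le5N^3\alpha^2\lambda .
\]
If $y\notin S$, all its neighbors in $S$ lie below it, and any two of them have their common lower neighbor in $S$. Hence $\sum_{y\notin S}\nu(y)(\nu(y)-1)=2\mathsf c(S)$. Also $\nu\ln\nu\le\nu(\nu-1)\ln2$, with equality for $\nu\le2$. Outside the subcube and outside the ball we have $\nu\le2$. Both claims now follow from~\eqref{eq:small}.
\end{pf}

It remains to compare $\mathsf c$ with $\phi$. We use induction on sections, as in the proof of the edge-isoperimetric inequality~\cite{hart}.

\begin{proposition}\label{prop:corner}
Let $K=\max\{\kappa_r,6r\}$. Every shifted $S$ with $|S|\le N$ satisfies $2\mathsf c(S)\le K\phi(S)$. The inequality is strict unless $S$ is a subcube or $S=\B_N$.
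\end{proposition}

\begin{pf}
For $S=\B_m$ the difference $K\phi-2\mathsf c$ is
\[
\xi(m)=K(m\log_2m-2m+2)-(m-1)(m-2).
\]
We have $\xi(1)=\xi(2)=0$ and $\xi'''<0$. So the second divided difference $\xi(m)/((m-1)(m-2))$ is strictly decreasing for $m>2$. Since $\xi(N)\ge0$, we get $\xi(m)>0$ for $2<m<N$.

Now let $S$ have size $m$ and type $(a,k)$ with $k\ge2$, and use induction on $m$. Let $b$ be the number of edges between $S_1$ and $S_0\setminus S_1$. Then
\[
\mathsf c(S)=\mathsf c(S_0)+\mathsf c(S_1)+b,\qquad\phi(S)=\phi(S_0)+\phi(S_1)+\theta,\qquad\theta\triangleq k\log_2\frac mk+a\log_2\frac ma-2k.
\]
If $a=k$, then $b=\theta=0$ and $S=\{0,1\}\times S_0$, so the claim follows from that for $S_0$. If $a>k$, it suffices to prove $2b<K\theta$. Write $b=w(m-2k)$, so that $w$ is the average number of neighbors in $S_1$ of a point of $S_0\setminus S_1$.

Suppose $m\le6k$. The bound $h(p)\ge4p(1-p)\ln2$ gives $\theta\ge2k(m-2k)/m\ge(m-2k)/3$. A point outside $S_1$ with $j$ neighbors in $S_1$ has at least $2^j-1$ points of $S_1$ below it. Since $k<N/2$, this forces $j\le r-1$. Thus $2b\le6w\theta<6r\theta\le K\theta$.

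Suppose $m>6k$. A face counted by $\mathsf c(S_1)$ is determined by its two middle vertices, which are nonzero points of $S_1$. So $2\mathsf c(S_1)\le(k-1)(k-2)$. A point outside $S_1$ with $j$ neighbors in $S_1$ is the missing vertex of $\binom j2$ such faces. By Jensen's inequality,
\[
w(w-1)\le\frac{(k-1)(k-2)}{m-2k}\le\frac{k-2}4\le\sqrt{k/2}\,\big(\sqrt{k/2}-1\big),
\]
and hence $w\le\sqrt{k/2}$. Since $a\log_2(1+k/a)\ge k$, we also have $\theta\ge k\log_2(m/2k)$. With $y=\frac12\ln(m/2k)$, this gives
\[
\frac{2b}\theta\le\frac{2(m-2k)}{\sqrt{2k}\,\log_2(m/2k)}=2\ln2\cdot\sqrt m\,\frac{\sinh y}y .
\]
The right side increases with $m$ and decreases with $k$. Its value at $m=N$, $k=2$ is $(N-4)/(r-2)$. This is less than $\kappa_r$, because
\[
(r-2)(N-1)(N-2)-(N-4)\phi_*=(r-2)(N+2)-2N+8>0 .
\]
Thus $2b<K\theta$ in this case too.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:low}]
Let $m=|S|$ and $t=1+\ln N$, and first suppose $m\ne N$. We prove the stronger bound $F(S)\ge N\ln N+t(m-N)$. A shifted set of size $m$ uses fewer than $m$ coordinates, and the conditional entropy of the input is at most the entropy of the noise on them. By Proposition~\ref{prop:shift}, $Q(S)\le m^2h(\alpha)$ therefore holds for every set of size $m$. If $m\le3N$, then by Taylor's theorem and~\eqref{eq:small},
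\[
m\ln m-N\ln N-t(m-N)\ge\frac{(m-N)^2}{2\max\{m,N\}}\ge\frac1{6N}\ge9N^2h(\alpha)\ge Q(S).
\]
If $m>3N$, Proposition~\ref{prop:mono} gives $J(S)\ge\ln(3N)-3Nh(\alpha)\ge t$. Hence $F(S)\ge tm$, which is enough.

Now let $m=N$. We may assume that $S$ is shifted and is neither the subcube nor $\B_N$. By Proposition~\ref{prop:corner}, $K\phi(S)-2\mathsf c(S)$ is positive. It is an integer multiple of $1/\phi_*$, so it exceeds $1/(rN)$. Also $0<\phi(S)\le\phi_*$, where the upper bound holds because $S$ is connected. Since $\mu>6r$,
\[
2\mathsf c(S)-\mu\phi(S)<(K-\mu)\phi(S)-\frac1{rN}\le\max\{0,(\kappa_r-\mu)\phi_*\}-\frac1{rN}.
\]
The two terms in the maximum are the values of $2\mathsf c-\mu\phi$ for the subcube and for $\B_N$. By Proposition~\ref{prop:expand}, one of these two sets has a larger value of $Q$ than $S$. That is, $F(S)>N\min\{rC,\Lambda_r\}$.
\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor:threshold}]
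We first show that $\Lambda_r<rC$ whenever $\alpha>N^{-7}$. At $\alpha=2/N$ we have $D\le(r-1)\ln2$ and $rh(\alpha)\le2r^2/N<\ln2$, so $D<rC$. Since $D/C$ decreases with $\alpha$, we get $\Lambda_r\le D<rC$ for all $\alpha\ge2/N$.

Let $N^{-7}<\alpha\le2/N$, and let the input be uniform on $\B_N\subseteq\{0,1\}^{N-1}$. If the input is $\mathbf e_i$, coordinate $i$ is not flipped, and some other coordinate is flipped, then the input has posterior probability at most $1/2$. Hence
\[
\ln N-\Lambda_r\ge\frac{N-1}N(1-\alpha)\big(1-(1-\alpha)^{N-2}\big)\ln2\ge\frac{(N-5)\,\alpha\ln2}{1+N\alpha}.
\]
On the other hand, $\ln N-rC=rh(\alpha)\le r\mu\alpha\ln2$. So it suffices that $r\mu(1+N\alpha)<N-5$. The left side is at most $r(7r+2)(1+1/N)$ if $\alpha\le N^{-2}$, and at most $3r(2r+2)$ otherwise. For $r\ge10$, both are at most $8r^2<N-5$.

Thus $\Lambda_r\ge rC$ implies $\alpha\le N^{-7}$, and then Theorem~\ref{thm:low} gives~\eqref{eq:proj}. If $\Lambda_r<rC$, the Hamming quantizer violates~\eqref{eq:proj}. This proves the equivalence.

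Finally, $\kappa_r>(N-4)/(r-2)>7r+2$, so $\alpha_r<N^{-7}$. It therefore remains only to locate the threshold within $\alpha\le N^{-7}$. There, Proposition~\ref{prop:expand} and the identity $\kappa_r-\mu=\log_2(\alpha/\alpha_r)$ give
\[
\Big|\frac{N(rC-\Lambda_r)}{\alpha\ln2}-\phi_*\log_2\frac\alpha{\alpha_r}\Big|<\frac1{rN}.
\]
If $|\alpha/\alpha_r-1|\ge N^{-2}$, then $\phi_*|\log_2(\alpha/\alpha_r)|\ge1/N$, so $rC-\Lambda_r$ has the sign of $\alpha-\alpha_r$.
\end{pf}

\end{document}
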